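\documentclass{article}

\title{More Opinions Spread Faster:\\ The Exponents $1/2$ and $1/3$ for Memory-less Agents\\ with Constant Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\RestyleAlgo{boxruled}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prot}{\mathcal{P}}
\newcommand{\loc}{\mathcal{L}}
\newcommand{\stage}{\mathcal{S}}
\newcommand{\entr}{\mathcal{E}}
\newcommand{\core}{\mathcal{K}}
\newcommand{\exit}{\mathcal{X}}
\newcommand{\yhi}{y_{\mathrm{hi}}}
\newcommand{\ylo}{y_{\mathrm{lo}}}
\newcommand{\coin}{\mathrm{coin}}

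\begin{document}

\maketitle

\begin{abstract}
A source agent holds one of $k$ opinions and never changes it. Starting from any configuration, the $n-1$ other agents must adopt this opinion for good. They update in parallel, see only the opinions of a constant number of random agents, and remember nothing but their own opinion. For $k=2$, D'Archivio and Vacus (DISC 2024) showed that almost linearly many rounds are needed. We ask what happens for a larger constant~$k$, when any opinion may be the correct one and agents may adopt an opinion that they do not currently see. We show that the problem becomes polynomially easier, but that the exponent stops improving at four opinions. Up to logarithmic factors, the optimal worst-case expected convergence time is $n^{1/2}$ for $k=3$, and $n^{1/3}$ for every constant $k\geq 4$. Our protocols use the value of~$n$ and a sufficiently large constant sample size, depending on~$k$. The lower bounds hold for every constant sample size, even if $n$ is known.
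\end{abstract}

\section{Introduction}

How fast can one informed individual convince a group whose members cannot tell who is informed? The \textit{bit-dissemination} problem~\cite{BKN} makes this question precise. In its most austere form, agents see only each other's current decisions~\cite{KV}, and keep no record of what they saw~\cite{BCKPTV,BCPTVZ,DV}. The decision is usually taken to be binary. Yet a group that chooses a nest or a direction often has more than two options, and one would expect a longer list of options to make the task harder. We show that it makes the task easier, and we determine by how much.

\paragraph*{Informal description of the problem.}
Each of $n$ agents displays one of $k$ opinions. One agent, the \textit{source}, displays the \textit{correct} opinion forever. In each round, all other agents look at the opinions of $\ell$ random agents, and choose a new opinion as a function of what they see and of their own. An adversary chooses the initial opinions, including the correct one, and the goal is permanent unanimity. No opinion can therefore be reserved as an auxiliary signal. Each of the $k$ opinions must be able to hold the whole population, and each must be able to overthrow any other starting from a single agent.

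\paragraph*{Previous works.}
For $k=2$ and constant $\ell$, D'Archivio and Vacus~\cite{DV} prove that every protocol needs $n^{1-\varepsilon}$ rounds from some configuration, for every $\varepsilon>0$. They also show that the Voter dynamics converges in $O(n\log n)$ rounds. Their lower bound is one-dimensional. The drift of the process is a polynomial of bounded degree in the proportion of one opinion, so it keeps its sign on a long interval, and the adversary makes the process cross this interval the wrong way.

Faster memory-less protocols have been obtained by letting $\ell$ grow. The minority dynamics converges in poly-logarithmic time with $\Theta(\sqrt{n\log n})$ samples~\cite{BCPTVZ}, and even with suitably chosen poly-logarithmic sample sizes~\cite{GLSZ}. These results also concern two opinions.

A constant number of opinions is considered by Becchetti et al.~\cite{BCKPTV}, who prove a lower bound of $\Omega(n)$ activations per agent when agents are activated one at a time. They only allow an agent to switch to an opinion present in its sample. Under this restriction, a population that starts with two opinions never sees a third one, so every binary lower bound carries over, including that of~\cite{DV}. For $k=2$, any correct protocol must output the agent's own opinion or a sampled one, since unanimity has to be preserved. For $k\geq3$ this is no longer forced: an agent who sees a disagreement between two opinions could move to a third. This leads to our question.

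\begin{center}
\textit{With a constant sample size and no memory, how does the optimal convergence time\\ depend on the number of opinions?}
\end{center}

\subsection{Problem Definition}

We use the model of~\cite{DV}, with opinions in $\mathbb{Z}_k=\{0,\ldots,k-1\}$. Both $k$ and $\ell$ are independent of~$n$. A \textit{configuration} is a pair $(z,p)$, where $z$ is the opinion of the source and $p_j$ is the proportion of agents, source included, that hold opinion~$j$. In every round, all non-source agents independently do the following.
\begin{enumerate}
\item The agent forms its \textit{view} $w=(w_0,\ldots,w_\ell)$. Here $w_0$ is its own opinion, and $w_1,\ldots,w_\ell$ are the opinions of agents drawn uniformly, with replacement, from the whole population.
\item It adopts opinion $j$ with probability $g_n(w)_j$.
\end{enumerate}
A \textit{protocol} $\prot$ is a family of maps $g_n$ from views to distributions on $\mathbb{Z}_k$. As in~\cite{DV}, it may depend on $n$, and it need not treat the opinions symmetrically. Ordering the samples is only a convenience, since an agent can order them at random.

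The \textit{convergence time} $\tau$ is the first round from which on all agents hold $z$ forever. We write $T_n(\prot)$ for the maximum of $\E(\tau)$ over all initial configurations. Logarithms are natural, and ``w.h.p.'' means with probability $1-n^{-\Omega(1)}$.

\subsection{Our Results}

We first bound what additional opinions can achieve.

\begin{theorem}\label{thm:lower}
Fix $k\geq3$ and $\ell\geq1$. There is $c>0$ such that, for every protocol $\prot$ with $k$ opinions and sample size $\ell$, and every large enough $n$,
\[
T_n(\prot)\geq c\sqrt{n/\log n}\quad\text{if }k=3,\qquad\qquad T_n(\prot)\geq c\,n^{1/3}\quad\text{if }k\geq4.
\]
\end{theorem}

Both exponents are attained.

\begin{theorem}\label{thm:upper}
For every fixed $k\geq3$, there are a constant sample size $\ell=\ell(k)$ and a protocol $\prot$, which uses the value of $n$, such that
\[
T_n(\prot)=O(\sqrt n\log n)\quad\text{if }k=3,\qquad\qquad T_n(\prot)=O(n^{1/3}\log^{2/3}n)\quad\text{if }k\geq4.
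\]
\end{theorem}

Together with~\cite{DV}, this shows that the optimal exponents for $k=2,3,4,5,\ldots$ are
\[
1,\quad \tfrac12,\quad \tfrac13,\quad \tfrac13,\quad\ldots
\]
The same exponents govern high-probability bounds (Corollary~\ref{cor:whp}). To our knowledge, no memory-less protocol with constant sample size and $T_n(\prot)=o(n)$ was known for any $k$, and no polynomial lower bound was known for unrestricted protocols with $k\geq3$.

Here is the idea behind Theorem~\ref{thm:upper}. Close to a consensus, a protocol must distinguish two kinds of dissent. Dissent fed by the source has to grow, while dissent left over from the past has to vanish. We give the dissenting opinions two roles, which depend on the majority opinion. An \textit{echo} is copied at a rate slightly below one, so it fades slowly. A \textit{spark} spreads, and moves the population to the next opinion in cyclic order. It remains to make the echo of a source ignite a spark, while a leftover echo does not.

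With three opinions, the two cases differ in \textit{duration}. A leftover echo lasts for $O(n\log n)$ agent-rounds in total, whereas a source sustains about $\sqrt n$ echoing agents forever. We let each agent-round ignite a spark with probability about $1/(n\log n)$.

With four opinions, they can be made to differ in \textit{parity}. We use two echo opinions, which are exchanged in every round. A leftover echo is driven to a state in which only one of them is present at a time. The source does not alternate, so its echo contains both. A spark is ignited when an agent sees the two together. After $t$ rounds the echo of the source has size about $t$, so there have been about $t^3/n$ such encounters, and the first one occurs when $t\approx n^{1/3}$.

For Theorem~\ref{thm:lower}, we replace the drift polynomial of~\cite{DV} with weights on the dissenting opinions, obtained from a fixed point theorem. Either dissent survives even when the source agrees with the majority, or there is an opinion whose source achieves nothing until two dissenters appear in one view. This gives the exponent $1/3$. With three opinions, any view that contains two different dissenting opinions contains the heaviest one. We use this to show that encounters help leftover dissent as much as they help the source, up to time about $\sqrt n$.

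\subsection{Other Related Works}

Poly-logarithmic dissemination is possible with memory, using either three-bit messages~\cite{BKN} or a logarithmic number of observed opinions~\cite{KV}. Dudek and Kosowski~\cite{DK} obtain it with a constant-state population protocol built on a rock--paper--scissors oscillator. The idea of a cyclic dynamics kept in motion by a source is theirs, and trajectories that visit near-unanimous states in turn go back to May and Leonard~\cite{ML}. In~\cite{DK}, however, agents expose states other than their opinion, and sources are recognizable.

Without a source, the minority dynamics reaches binary consensus quickly with $\log^{1+\varepsilon}n$ samples~\cite{BGGR}. Trade-offs between time and sample size for consensus on many opinions are given in~\cite{dRSSV}, where the lower bound concerns symmetric rules that output an opinion from the view.

We use two standard techniques. Exponential functionals play the role that generating functions play for multi-type branching processes~\cite{AN}. Symmetry is broken by amplifying a random fluctuation, as in~\cite{DGMSS}.

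\section{Preliminaries}

A prime denotes the value of a quantity in the next round, and expectations of primed quantities are conditional on the current configuration. The first observation is Proposition~3 of~\cite{DV}, with $k$ opinions.

\begin{proposition}\label{prop:unanimity}
If $n\geq2$ and $T_n(\prot)<\infty$, then $g_n(a,\ldots,a)_a=1$ for every opinion $a$.
\end{proposition}
\begin{proof}
Suppose this fails for $a$, and let $z=a$. Every visit to the consensus is followed by a departure with a fixed positive probability, so $\tau=\infty$ almost surely.
\end{proof}

When this condition holds, $\tau$ is the hitting time of the consensus on $z$. The Markov property then gives the following.

\begin{proposition}\label{prop:restart}
Suppose that $g_n(a,\ldots,a)_a=1$ for all $a$, and that $\Pr(\tau\leq t)\geq q>0$ from every configuration. Then $\Pr(\tau>jt)\leq(1-q)^j$ for all $j\in\mathbb{N}$, and $T_n(\prot)\leq t/q$.
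\end{proposition}

\begin{corollary}\label{cor:whp}
Fix $k\geq3$, and let $\alpha_k=1/2$ if $k=3$ and $\alpha_k=1/3$ otherwise. For every protocol with constant sample size and every $\varepsilon>0$, there are initial configurations from which $\tau>n^{\alpha_k-\varepsilon}$ w.h.p. The protocol of Theorem~\ref{thm:upper} satisfies $\tau=O(n^{\alpha_k}\log^2n)$ w.h.p.\ from every configuration.
\end{corollary}
\begin{proof}
If $g_n(a,\ldots,a)_a<1$ for some $a$, then $\tau=\infty$ when $z=a$. Otherwise, Proposition~\ref{prop:restart} gives a configuration with $\Pr(\tau\leq t)\leq t/T_n(\prot)$, and we apply Theorem~\ref{thm:lower}. For the second statement, take $t=2T_n(\prot)$, $q=1/2$ and $j=\lceil\log n\rceil$.
\end{proof}

\section{Two Confinement Bounds for Markov Chains}

Both lower bounds rest on the next lemma. Its first part keeps a quantity small, and its second part keeps a quantity large.

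\begin{lemma}\label{lem:confine}
Let $V_t\geq0$ be a function of the state of a finite Markov chain at time $t$. Let $H_t=-\log\E(e^{-V_{t+1}}\mid\text{state at time }t)$, and let $T\geq1$ be an integer.
\begin{itemize}
\item[(i)] Let $A,B\geq0$ and let $\sigma$ be a stopping time. Suppose that $V_0=0$, and that $H_t\leq(1+A/T)V_t+B$ whenever $t<\sigma$ and $V_t<1$. Then $\Pr(\exists t\leq\min(T,\sigma):V_t\geq1)\leq2e^ABT$.
\item[(ii)] Let $R>0$. Suppose that $V_0\geq2R$, and that $H_t\geq\min(V_t,2R)$ whenever $V_t\geq R$. Then $\Pr(\exists t\leq T:V_t<R)\leq(T+1)e^{-R}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Stop the chain at $\sigma$ or when $V_t\geq1$, and let $W_t=1-e^{-V_t}$. Before stopping, concavity gives $1-e^{-H_t}\leq(1+A/T)W_t+B$. Hence $\E W_{t+1}\leq(1+A/T)\E W_t+B$ for the stopped chain, and $\E W_T\leq e^ABT$. On the event in question, $W_T\geq1/2$.

(ii) Stop the chain when $V_t<R$. Before stopping, $e^{-H_t}\leq e^{-V_t}+e^{-2R}$. Hence $\E e^{-V_T}\leq(T+1)e^{-2R}$ for the stopped chain. On the event in question, $e^{-V_T}\geq e^{-R}$.
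\end{proof}

\section{The Lower Bounds}

In this section we prove Theorem~\ref{thm:lower}. Let $L=\ell+1$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and $\ell$, and may change from line to line. We take $\kappa>0$ small in terms of $k$ and $\ell$, then $\varepsilon>0$ small in terms of $\kappa$, and then $n$ large. Set
\[
T=\begin{cases}\lfloor\varepsilon\sqrt{n/\log n}\rfloor&\text{if }k=3,\\ \lfloor\varepsilon n^{1/3}\rfloor&\text{if }k\geq4,\end{cases}\qquad\qquad\eta=\frac1T,\qquad\qquad\theta=\frac\kappa T.
\]
Assume for contradiction that $T_n(\prot)\leq T/4$. Then Proposition~\ref{prop:unanimity} applies, and by Markov's inequality,
\begin{equation}\label{eq:fast}
\Pr(\tau\leq T)\geq3/4\quad\text{from every configuration.}
\end{equation}

\subsection{Weighing the Dissenters}

We work around the consensus on $0$. Let $x=1-p_0$, and for $b\neq0$ let $Y_b$ be the number of non-source agents with opinion $b$. A view is \textit{simple of type $b$} if it has exactly one non-zero entry and this entry is $b$. It is \textit{crowded} if it has at least two non-zero entries.

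Given weights $u=(u_b)_{b\neq0}\in[0,1]^{k-1}$, define
\[
V=\sum_{b\neq0}u_bY_b,\qquad H=-\log\E e^{-V'},\qquad G(w)=\sum_{b\neq0}g_n(w)_b\,(1-e^{-u_b}).
\]
Note that $G(0,\ldots,0)=0$. Let $P_b=G(b,0,\ldots,0)$, and let $Q_b$ be the sum of $G$ over the $\ell$ other simple views of type $b$. With $\varphi(v)=-\log(1-v)$, set
\[
h_b(u)=\varphi(P_b)+Q_b.
\]
This measures the weight that an isolated agent with opinion $b$ passes on to the next round. For $k=3$, we also keep track of the production of opinion $2$ by several copies of opinion $1$:
\[
S(v)=n(1-e^{-u_2})\sum_{w\in\{0,1\}^L\text{ crowded}}g_n(w)_2\,(v/n)^{|w|},
\]
where $|w|$ is the number of ones in $w$. The ratio $S(v)/v^2$ is non-decreasing in $v$, and $S(v)\leq Cu_2v^2/n$ for $v\leq n$. For $k\geq4$ we set $S=0$. Finally, let
\[
D=\sum_{b\neq0}Y_bh_b(u)+S(Y_1),\qquad\qquad\Xi=n\sum_{w\text{ crowded}}G(w)\prod_{i:\,w_i\neq0}p_{w_i}.
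\]

\begin{lemma}\label{lem:onestep}
Let $u\in[\theta,1]^{k-1}$.
\begin{itemize}
\item[(a)] If $z=0$, then $H\geq(1-2x)^{3L}D$ when $x\leq1/4$, and $H\geq c\theta n$ when $x\geq1/4$.
\item[(b)] If $z=1$ and $u_1=\theta$, then $H\leq(1+Cx)\sum_{b\neq0}np_bh_b(u)+C\,\Xi$. If moreover $k=3$, then $\Xi\leq S(np_1)+Cx(V+\theta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\pi_i\in[0,1-1/e]$ be the expected value of $G$ at the view of non-source agent $i$. By independence, $H=\sum_i\varphi(\pi_i)$. On $[0,1-1/e]$ we have $1\leq\varphi'\leq e$ and $\varphi(v)\leq v+Cv^2$. In particular $v\varphi'(v)\leq3\varphi(v)$, so $\varphi(\lambda v)\geq\lambda^3\varphi(v)$ for $\lambda\in[0,1]$.

(a) The case $x=0$ is trivial. If $1/n\leq x\leq1/4$, then at least $(1-2x)n$ non-source agents hold $0$. The expected number of non-source agents with a given view $w$ is therefore at least $(1-2x)^Ln\prod_{i:w_i\neq0}p_{w_i}$. For each holder of $b\neq0$, keep the contribution of the view $(b,0,\ldots,0)$ inside $\varphi$. Bound all other contributions using $\varphi'\geq1$. This gives
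\[
H\geq\sum_{b\neq0}Y_b\,\varphi\big((1-x)^\ell P_b\big)+(1-2x)^L\Big(\sum_{b\neq0}Y_bQ_b+S(Y_1)\Big)\geq(1-2x)^{3L}D.
\]
If $x\geq1/4$, some $b\neq0$ has $p_b\geq1/(4k)$. By Proposition~\ref{prop:unanimity}, the view $(b,\ldots,b)$ alone gives $H\geq np_b^L(1-e^{-u_b})\geq c\theta n$.

(b) Let $\pi_i^{\mathrm{cr}}$ be the part of $\pi_i$ due to crowded views, so that $\sum_i\pi_i^{\mathrm{cr}}\leq\Xi$. For a holder of $b\neq0$, we have $\varphi(\pi_i)\leq\varphi(P_b)+e\pi_i^{\mathrm{cr}}$. For a holder of $0$, we have $\pi_i\leq\ell x$, and so $\varphi(\pi_i)\leq(1+Cx)(\sum_bp_bQ_b+\pi_i^{\mathrm{cr}})$. Summing proves the first bound.

Now let $k=3$, and note that $u_2\geq u_1$. A crowded view containing a $2$ contributes at most $u_2\,np_2\,x$ to $\Xi$. Any other crowded view contributes its term in $S(np_1)$, plus at most $\theta\,np_1\,x$. We conclude because $\theta np_1+u_2np_2=V+\theta$.
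\end{proof}

Let $R=c_0\theta\eta n$, where $c_0=c_0(k,\ell)>0$ is small enough for the next proof. We have $R\geq(c_0\kappa/\varepsilon^2)\log n$, so the choice of $\varepsilon$ makes $R/\log n$ as large a constant as we need.

\begin{claim}\label{claim:barrier}
There is no $u\in[\theta,1]^{k-1}$ such that $D\geq(1+\eta/2)V$ in all configurations with $z=0$ and $V\geq R$.
\end{claim}
\begin{proof}
Suppose there is, and consider such a configuration. We apply Lemma~\ref{lem:onestep}(a). If $x\leq\eta/(24L)$, then $H\geq(1-\eta/4)D\geq V$. If $\eta/(24L)<x\leq1/4$, then $H\geq cV\geq c\theta nx\geq2R$. If $x>1/4$, then $H\geq c\theta n\geq2R$.

Start with $z=0$ and all other agents holding $1$, so that $V_0\geq(n-1)\theta\geq2R$. Consensus requires $V=0$. Lemma~\ref{lem:confine}(ii) gives $\Pr(\tau\leq T)\leq(T+1)e^{-R}=o(1)$, contradicting~\eqref{eq:fast}.
\end{proof}

We now choose the weights. By Brouwer's theorem, there is $u\in[\theta,1]^{k-1}$ with
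\[
u_b=\min\big\{1,\max\{\theta,(1-\eta)h_b(u)\}\big\}\quad\text{for all }b\neq0.
\]
Writing $h_b$ for $h_b(u)$, we have
\begin{equation}\label{eq:fixed}
u_b>\theta\implies h_b\geq(1+\eta)u_b,\qquad\qquad u_b<1\implies h_b\leq(1+2\eta)u_b.
\end{equation}
By Claim~\ref{claim:barrier}, some weight equals $\theta$. Everything so far holds for any naming of the non-zero opinions, so we may assume that $u_1=\theta$.

Call \textit{test run} the execution in which $z=1$ and all other agents start with $0$. Let $t^*$ be its first round with $V\geq1$. Since $(n-1)\theta\geq1$, we have $\tau\geq t^*$. When $V<1$, no agent holds an opinion of weight $1$, so
\begin{equation}\label{eq:small}
nx\leq2/\theta,\qquad x\leq\eta,\qquad np_bh_b\leq(1+2\eta)\,np_bu_b\quad\text{for all }b\neq0.
\end{equation}
We will aim for the inequality
\begin{equation}\label{eq:trap}
H\leq(1+C\eta)V+C\theta.
\end{equation}
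If it holds whenever $V<1$ and $t<\sigma$, then Lemma~\ref{lem:confine}(i) and the choice of $\kappa$ give
\begin{equation}\label{eq:trapped}
\Pr\big(t^*\leq\min(T,\sigma)\big)\leq2Ce^C\kappa\leq1/4.
\end{equation}

\subsection{Four or More Opinions}

Modify the protocol so that every crowded view leads to opinion $0$. This leaves the $h_b$ unchanged and makes $\Xi=0$. By Lemma~\ref{lem:onestep}(b), whose proof applies to the modified rule, and by~\eqref{eq:small}, its test run satisfies~\eqref{eq:trap} whenever $V<1$. So it has $\Pr(t^*\leq T)\leq1/4$.

The original and modified test runs can be coupled to agree until a crowded view occurs. The expected number of crowded views before round $\min(T,t^*)$ is at most
\[
T\cdot Cn\Big(\frac{2}{\theta n}\Big)^2=\frac{4CT^3}{\kappa^2n}\leq\frac{4C\varepsilon^3}{\kappa^2}\leq\frac14.
\]
Hence the original test run has $\Pr(\tau\leq T)\leq1/2$. This contradicts~\eqref{eq:fast}, and proves Theorem~\ref{thm:lower} for $k\geq4$.

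\subsection{Three Opinions}

Crowded views may now be frequent. By Lemma~\ref{lem:onestep}(b) and~\eqref{eq:small}, there is $C_1=C_1(\ell)\geq1$ such that, in the test run and when $V<1$,
\begin{equation}\label{eq:three}
H\leq(1+C\eta)(np_1h_1+Y_2h_2)+C_1S(np_1)+C\eta(V+\theta).
\end{equation}
If $u_2=\theta$, then $S(np_1)\leq C\eta(V+\theta)$. In that case~\eqref{eq:trap} holds, and~\eqref{eq:trapped} contradicts~\eqref{eq:fast}. So $u_2>\theta$, and $h_2\geq(1+\eta)u_2$.

We will show that the test run can only succeed if $S$ is large, and that a large $S$ contradicts Claim~\ref{claim:barrier}. Let $m_b\leq L$ be the sum of $g_n(w)_1$ over the simple views of type $b$. Assuming $2L\kappa\leq1$, we have
\begin{equation}\label{eq:derivative}
\frac{\partial h_b}{\partial u_1}\geq m_be^{-u_1}\geq\max\{m_b-\eta,\ m_b/2\}\qquad\text{for }0\leq u_1\leq2\theta.
\end{equation}
In particular $h_1\geq\theta(m_1-\eta)$. Define
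\[
\beta=1+4\eta-\frac{h_1}\theta,\qquad\beta_0=1+5\eta-m_1,\qquad I=\log n+\frac{m_2}{u_2},\qquad N=\min\Big\{\frac{13I}{\beta_0},\frac2\theta\Big\}.
\]
By~\eqref{eq:fixed} and the bound on $h_1$, we have $2\eta\leq\beta\leq\beta_0\leq2$.

\begin{claim}\label{claim:level}
In the test run, with probability $1-o(1)$, we have $np_1\leq N$ in every round $t\leq T$ with $t<t^*$.
\end{claim}
\begin{proof}
If $\beta_0\leq10\eta$, then $N=2/\theta$ and~\eqref{eq:small} suffices. Otherwise, let $\lambda=\beta_0/4$, so that $m_1\leq1-2\lambda$. When $V<1$, we have $Y_2\leq1/u_2$ and $nx^2=o(1)$, and so
\[
\E Y_1'\leq m_1(Y_1+1)+m_2Y_2+Cnx^2\leq(1-2\lambda)Y_1+I.
\]
The variable $Y_1'$ is a sum of independent Bernoulli variables, and $e^\lambda-1\leq\lambda(1+\lambda)$. Therefore $\E e^{\lambda Y_1'}\leq\exp(\lambda(1-\lambda)Y_1+2\lambda I)$.

Let $M_t=\E(e^{\lambda Y_1(t)}\mathbf 1_{t\leq t^*})$. Jensen's inequality gives $M_{t+1}\leq e^{2\lambda I}M_t^{1-\lambda}$. As $M_0=1$, we get $M_t\leq e^{2I}$ for all $t$. Hence $\Pr(Y_1(t)\geq3I/\lambda,\ t\leq t^*)\leq e^{-I}\leq1/n$. We conclude by a union bound, using $3I/\lambda+1\leq13I/\beta_0$ and~\eqref{eq:small}.
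\end{proof}

\begin{claim}\label{claim:surplus}
For all $v\geq2C_1N$, we have $S(v)\geq2\beta\theta v$.
\end{claim}
\begin{proof}
Suppose that $C_1S(N)\leq\beta\theta N$. Since $S(v)/v$ is non-decreasing, $np_1\leq N$ then implies
\[
np_1h_1+C_1S(np_1)\leq np_1(h_1+\beta\theta)=(1+4\eta)\theta\,np_1.
\]
By~\eqref{eq:small} and~\eqref{eq:three}, inequality~\eqref{eq:trap} holds whenever $V<1$, until the first round $\sigma$ with $np_1>N$. Then~\eqref{eq:trapped} and Claim~\ref{claim:level} give $\Pr(t^*\leq T)\leq1/4+o(1)$, contradicting~\eqref{eq:fast}.

So $C_1S(N)>\beta\theta N$. For $v\geq2C_1N$, it follows that $S(v)\geq(v/N)^2S(N)\geq2\beta\theta v$.
\end{proof}

To finish, we raise the weight of opinion $1$. Let $\alpha=\beta/\beta_0\leq1$ and $\tilde u=((1+\alpha)\theta,u_2)$. This does not change $S$. By~\eqref{eq:derivative},
\begin{align*}
h_1(\tilde u)&\geq\theta(1+4\eta-\beta)+\alpha\theta(1+4\eta-\beta_0)=(1+4\eta)\tilde u_1-2\beta\theta,\\
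h_2(\tilde u)&\geq(1+\eta)u_2+\alpha\theta m_2/2.
\end{align*}
Let $\tilde V$ and $\tilde D$ be the quantities associated with $\tilde u$. Consider any configuration with $z=0$ and $\tilde V\geq R$. Then
\begin{equation}\label{eq:final}
\tilde D-(1+\eta/2)\tilde V\ \geq\ \tfrac12\eta\tilde V+\tfrac12\alpha\theta m_2Y_2+S(Y_1)-2\beta\theta Y_1.
\end{equation}
If $Y_1\geq2C_1N$, the right-hand side is non-negative by Claim~\ref{claim:surplus}. Otherwise, the two bounds in the definition of $N$ give
\[
2\beta\theta Y_1\leq52C_1\alpha\theta\log n+52C_1\alpha\theta\,m_2/u_2\qquad\text{and}\qquad\tilde u_1Y_1\leq8C_1.
\]
Take $\varepsilon$ small enough that $R\geq112C_1\log n$. Then $\frac12\eta\tilde V\geq52C_1\alpha\theta\log n$. Moreover $u_2Y_2\geq R-8C_1\geq104C_1$, so $\frac12\alpha\theta m_2Y_2\geq52C_1\alpha\theta m_2/u_2$. The right-hand side of~\eqref{eq:final} is again non-negative. Thus $\tilde u$ contradicts Claim~\ref{claim:barrier}, and Theorem~\ref{thm:lower} is proved.

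\section{The Upper Bounds}

We now prove Theorem~\ref{thm:upper}. The notation of the previous section is no longer in use. Constants may depend on $k$, and $n$ is large.

\subsection{The Protocol}

Let $\nu=10^{-3}$ and $\rho=n^{-1/4}$, and set
\[
(r,\delta,\mu)=\begin{cases}\big(1,\ n^{-1/2},\ \nu/(4n\log n)\big)&\text{if }k=3,\\[2pt] \big(8,\ (n^{-1}\log n)^{1/3},\ \nu\big)&\text{if }k\geq4,\end{cases}\qquad\qquad T=\lceil2\delta^{-1}\log n\rceil.
\]
Our goal is to show that $T_n(\prot)=O(T)$.

Fix an opinion $a$. Its \textit{echoes} are $a-1$ if $k=3$, and $a-1$ and $a-2$ if $k\geq4$. All remaining opinions other than $a$ are its \textit{sparks}. In particular, $a+1$ is a spark. For an echo $b$, let $b^*$ be the other echo if $k\geq4$, and let $b^*=b$ if $k=3$. We write $y_a(p)$ and $s_a(p)$ for the total proportions of echoes and of sparks, or simply $y$ and $s$ when $a$ is clear.

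Algorithm~\ref{alg:local} is the rule that agents apply near the consensus on $a$. Each occurrence of $\coin(q)$ is an independent event of probability $q$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The local rule $\loc_a$}\label{alg:local}
\KwIn{Own opinion $w_0$ and samples $w_1,\ldots,w_{11}$.}
\eIf{$w_1$ is an echo}{
 \lIf{$\coin(\delta)$, or $[\,w_4,\ldots,w_{3+r}$ are all echoes and $\coin(\nu)\,]$}{adopt $a$}
 \lElseIf{$k\geq4$ and $w_2=w_3=w_1^*$}{adopt $w_1$}
 \lElse{adopt $w_1^*$}
}{
 \lIf{$w_0$ is a spark}{adopt $a+1$}
 \lElseIf{$w_1$ is a spark and $[\,w_2$ is a spark or $\coin(\rho)\,]$}{adopt $a+1$}
 \lElseIf{$w_2=a-1$ and $[\,k=3$ or $w_3=a-2\,]$ and $\coin(\mu)$}{adopt $a+1$ (an \textit{ignition})}
 \lElse{adopt $a$}
}
\end{algorithm}

Let $p^+$ be the law of the output of $\loc_a$ when $w_0,\ldots,w_{11}$ are independent with law $p$, and define $y^+$ and $s^+$ accordingly. Put $\chi=\mu y$ if $k=3$, and $\chi=\mu p_{a-1}p_{a-2}$ if $k\geq4$. From the rule, $s^+=p^+_{a+1}$, and
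\begin{gather}
y^+=(1-\delta)(1-\nu y^r)\,y,\label{eq:y}\\
s(1-y)+(1-s)s^2\ \leq\ s^+\ \leq\ s(1-y)+s^2+\rho s+\chi,\label{eq:s}\\
p^+_{b^*}=(1-\delta)(1-\nu y^r)\,p_b\,\big(1+p_{b^*}(p_b-p_{b^*})\big)\quad\text{for each echo }b.\label{eq:b}
\end{gather}
The probability of adopting a given echo does not depend on $w_0$.

The rest of the protocol carries the population from one opinion to the next. We take constants
\[
1/k\gg\gamma\gg\xi\gg\epsilon\gg1/\ell_0,
\]
each sufficiently small in terms of the previous ones, and we let $\ell=\ell_0+11$. Let $q_a$ be the distribution with mass $1-\xi$ on $a$ and mass $\xi$ on $a-1$. With $\omega=e^{2\pi i/k}$, define
\[
\zeta(p)=\sum_jp_j\omega^j,\qquad\qquad A(p)_j=\frac1k\Big(1+20\,\mathrm{Re}\big(\zeta(p)\omega^{-j}\big)\Big).
\]
Since $k\geq3$, we have $\zeta(A(p))=10\,\zeta(p)$. If $|\zeta(p)|\leq1/40$, then $A(p)$ is a distribution whose entries are at least $1/(2k)$. The protocol is Algorithm~\ref{alg:main}. It maps every unanimous view $(a,\ldots,a)$ to $a$.

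\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The protocol $\prot$}\label{alg:main}
\KwIn{A view $w$. Let $\hat p$ be the empirical distribution of its last $\ell_0$ entries.}
\uIf{$\hat p_a\geq1-\gamma$ for some $a$}{
 \lIf{$s_a(\hat p)>2\xi$}{draw an opinion from $q_{a+1}$}
 \lElseIf{$y_a(\hat p)>2\xi$}{draw an opinion from $q_a$}
 \lElse{apply $\loc_a$ to $w_0,\ldots,w_{11}$}
}
\lElseIf{$|\zeta(\hat p)|\leq1/40$}{draw an opinion from $A(\hat p)$}
\lElse{draw an opinion from $q_a$, where $\arg\zeta(\hat p)\in\big(2\pi(a-1)/k,\ 2\pi a/k\big]$ modulo $2\pi$}
\end{algorithm}

\subsection{Typical Rounds}

Each distribution $\hat p$ selects an \textit{action}: $\loc_a$, $q_a$ or $A(\hat p)$. The \textit{image} of this action at $p$ is $p^+$, $q_a$ or $A(\hat p)$, respectively. An action is \textit{available} at $p$ if it is selected by some distribution $\hat p$ with $\|\hat p-p\|_1\leq\epsilon$. The next claim is proved in Appendix~\ref{app}.

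\begin{claim}\label{claim:available}
For all $p$ and $a$, an agent selects an unavailable action with probability at most $\epsilon(1-p_a)^{200}$.
\end{claim}

Let $\Phi(p)$ be the law of the output of $\prot$ when all entries of the view are independent with law $p$. Only the source deviates from the rule, so $\|\E p'-\Phi(p)\|_1\leq2/n$. Call a round \textit{typical} if $\|p'-\Phi(p)\|_1\leq n^{-1/2}\log n$. By Hoeffding's inequality, a round is typical with probability $1-e^{-\Omega(\log^2n)}$, whatever the past.

In a typical round, $p'$ is a convex combination of images of available actions, up to an error of norm at most
\[
\mathrm{err}=2\epsilon\big(1-\max_ap_a\big)^{200}+n^{-1/2}\log n\leq3\epsilon.
\]
We use two thresholds, $\yhi=n^{-1/60}$ and $\ylo=n^{-1/30}$. They satisfy $\rho=o(\ylo)$, $\delta=o(\ylo^8)$, $n^{-1/2}\log n=o(\ylo^9)$ and $\ylo^{-9}\leq T$. By the choice of $\epsilon$,
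\begin{equation}\label{eq:err}
v\in[\ylo,1]\ \text{ and }\ 1-p_a\leq5v\quad\implies\quad\mathrm{err}\leq\nu\xi v^9/4.
\end{equation}

We define the \textit{stage} of $a$ and three of its subsets, the \textit{entrance}, the \textit{core} and the \textit{exit}:
\begin{align*}
\stage_a&=\{p:\ p_a\geq3\xi,\ \ 1-p_a-p_{a+1}\leq4\xi p_a\},&\entr_a&=\{p:\ \xi/2\leq y\leq3.1\xi,\ \ s\leq y/4\},\\
\core_a&=\{p:\ y\leq\ylo,\ \ s<4\ylo\},&\exit_a&=\{p\in\stage_a:\ s\geq4\max(y,\ylo)\}.
\end{align*}

\begin{lemma}\label{lem:stage}
\begin{itemize}
\item[(a)] If $|\zeta(p)|>1/80$, then at most two typical rounds lead to $\bigcup_a\stage_a$.
\item[(b)] Let $p\in\stage_a$. No action other than $\loc_a$, $q_a$ and $q_{a+1}$ is available. Action $\loc_a$ requires $y,s\leq2\xi+\epsilon$. Action $q_a$ requires $y\geq2\xi-\epsilon$ and $s\leq2\xi+\epsilon$. Action $q_{a+1}$ requires $s\geq2\xi-\epsilon$. After a typical round, $p'\in\stage_a\cup\entr_{a+1}$.
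\end{itemize}
\end{lemma}
\begin{proof}
We first show the following for any $p$:
\begin{equation}\label{eq:star}
\text{if all available actions are in }\{\loc_a,q_a,q_{a+1}\},\text{ then a typical round leads to }\stage_a\cup\entr_{a+1}.
\end{equation}
If $\loc_a$ is available, then $y,s\leq2\xi+\epsilon$, so $y^+\leq2\xi+\epsilon$ and $p_a^+\geq1-6\xi$. Hence every available image $f$ satisfies the linear inequalities $f_a\geq\xi$ and $1-f_a-f_{a+1}\leq3\xi f_a$. It follows that $p'_a\geq\xi/2$ and $1-p'_a-p'_{a+1}\leq4\xi p'_a$. If $p'_a\geq3\xi$, then $p'\in\stage_a$. Otherwise, since $a$ is an echo of $a+1$,
\[
\xi/2\leq p'_a\leq y_{a+1}(p')\leq(1+4\xi)p'_a\leq3.1\xi\qquad\text{and}\qquad s_{a+1}(p')\leq4\xi p'_a.
\]
So $p'\in\entr_{a+1}$, which proves~\eqref{eq:star}. Below, $\hat p$ is any distribution with $\|\hat p-p\|_1\leq\epsilon$.

(a) Suppose first that $|\zeta(p)|\geq1/20$, so that no action $A(\hat p)$ is available. If $p_a\geq1-2\gamma$ for some $a$, then $|\zeta(\hat p)-\omega^a|\leq5\gamma$, and~\eqref{eq:star} applies. If there is no such $a$, only the last line of Algorithm~\ref{alg:main} is used. The values $\zeta(\hat p)$ then meet at most two adjacent sectors, and~\eqref{eq:star} applies again.

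Suppose now that $1/80<|\zeta(p)|<1/20$, and project the complex plane on the direction of argument $\arg\zeta(p)+\pi/k$. For an available action $A(\hat p)$, the projection of $\zeta(A(\hat p))$ is at least $\frac18\cos(\pi/k)-10\epsilon\geq\frac1{16}-10\epsilon$. Any other available action is some $q_a$, with $\omega^a$ at an angle of at most $\pi/k+O(\epsilon)$ from our direction. The projection of $\zeta(q_a)$ is then at least $\frac12-O(\xi)$. Hence $|\zeta(p')|\geq1/20$, and we are in the first case.

(b) If $\hat p_a\geq1-\gamma$, the listed conditions can be read from Algorithm~\ref{alg:main}. Otherwise $s\geq p_{a+1}\geq\gamma/2$, and it suffices to show that $\hat p$ selects $q_{a+1}$.

If $\hat p_{a+1}\geq1-\gamma$, then $p_a\leq2\gamma$. So $s_{a+1}(\hat p)\leq8\xi\gamma+\epsilon\leq2\xi$ and $y_{a+1}(\hat p)\geq3\xi-\epsilon>2\xi$, and $q_{a+1}$ is selected.

If not, note that the mass of $\hat p$ outside $\{a,a+1\}$ is at most $5\xi\hat p_a\leq(15\xi/\gamma)\min(\hat p_a,\hat p_{a+1})$. As $\xi\ll\gamma$, the number $\zeta(\hat p)$ is a combination of $\omega^a$ and $\omega^{a+1}$ with positive coefficients. Its modulus is at least $\cos(\pi/k)-10\xi>1/40$. So $q_{a+1}$ is selected again. The last statement follows from~\eqref{eq:star}.
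\end{proof}

\begin{lemma}\label{lem:drift}
Consider a typical round starting from $p\in\stage_a$.
\begin{itemize}
\item[(a)] If $p\notin\exit_a$ and $y\geq\ylo$, then $y'\leq y-\nu y^{r+1}/2$. If $p\in\core_a$, then $p'\in\core_a\cup\exit_a$.
\item[(b)] If $p\in\exit_a$, then $s'\geq s+\xi s^2/2$ and $p'\in\exit_a\cup\entr_{a+1}$.
\item[(c)] If $\ylo\leq y\leq3.1\xi$ and $s\leq y/4$, then $s'\leq y'/4$ and $y'\geq\min(\xi/2,\ y-2\nu y^{r+1})$.
\end{itemize}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:stage}(b) throughout. Recall that $(y,s)$ equals $(\xi,0)$ at $q_a$, and $(0,1-\xi)$ at $q_{a+1}$.

(a) Every available image has echo proportion at most $y-\nu y^{r+1}$, which is an increasing function of $y$. Outside $\exit_a$, we can apply~\eqref{eq:err} with $v=\max(y,\ylo)$, and we get $y'\leq v-\nu v^{r+1}/2$. This proves the first statement. If $p\in\core_a$, it gives $y'\leq\ylo$. Only $\loc_a$ is available there, so $p'\in\stage_a$, and hence $p'\in\core_a\cup\exit_a$.

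(b) Since $s\geq4y$, action $q_a$ is not available. The available images have echo proportion at most $y$, and spark proportion at least $s+\xi s^2$. For $\loc_a$ this follows from~\eqref{eq:y} and~\eqref{eq:s}, and for $q_{a+1}$ from $s\leq1-3\xi$. By~\eqref{eq:err} with $v=s$, we have $\mathrm{err}\leq\xi s^2/10$. So $s'\geq s+\xi s^2/2\geq4y'$.

(c) Action $q_{a+1}$ is not available. We have $\chi\leq\nu y^2$, so~\eqref{eq:y} and~\eqref{eq:s} give
\[
y^+\geq y-\tfrac32\nu y^{r+1},\qquad\qquad s^+\leq s(1-y/2)+\chi\leq y/4-y^2/8+\nu y^2.
\]
Thus $y^+/4-s^+\geq y^2/10$. At $q_a$, the same linear form equals $\xi/4\geq y^2/10$. We conclude by~\eqref{eq:err} with $v=y$.
\end{proof}

Since $\ylo^{-9}\leq T$, the two lemmas have the following consequence.

\begin{corollary}\label{cor:travel}
If all rounds are typical, then within $O(T)$ rounds the process goes
\begin{itemize}
\item[(a)] from $\stage_a$ to $\core_a\cup\entr_{a+1}$;
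\item[(b)] from $\exit_a$ to $\entr_{a+1}$;
\item[(c)] from $\entr_a$ to a configuration with $0.9\,\yhi\leq y\leq\yhi$ and $s\leq y/4$.
\end{itemize}
\end{corollary}

Randomness matters in three places. The first is the region where $\zeta$ is small. There the map $A$ amplifies fluctuations, which gives the next lemma. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:centre}
From any configuration, with probability $\Omega(1)$, we have $|\zeta(p)|>1/80$ in one of the next $O(\log n)$ rounds.
\end{lemma}

The other two are close to a consensus. Call \textit{local process} the process in which all non-source agents apply $\loc_a$ in every round. When $1-p_a\leq5\yhi$, only $\loc_a$ is available. By Claim~\ref{claim:available}, some agent then selects another action with probability at most $n(5\yhi)^{200}=o(n^{-2})$. So the true and local processes can be coupled to agree, with probability $1-o(1)$, for $n$ rounds or until $1-p_a>5\yhi$. For the local process, typical rounds are defined with $p^+$ in place of $\Phi(p)$, and Lemma~\ref{lem:drift} remains valid in this region.

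\subsection{Leaving a Wrong Consensus}

\begin{lemma}\label{lem:escape}
Let $p\in\core_a$, and let $z$ be arbitrary. With probability $\Omega(1)$, within $4T$ rounds the process reaches $\exit_a$ or the consensus on $z$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:drift}(a), typical rounds can only leave $\core_a$ through $\exit_a$. It therefore suffices to show that, with probability $\Omega(1)$, the local process reaches $s\geq4\ylo$ or the consensus on $z$ within $4T$ rounds.

\smallskip\noindent\textit{Echoes become rare.}
Let $Y=ny$. By~\eqref{eq:y}, $\E Y'\leq(1-\delta)Y+1$, and the last term can be dropped unless $z$ is an echo. So $\E Y_t\leq2/\delta$ for $t\geq T$. For $t\leq j\leq t+W$, the sequence $Y_j+(t+W-j)$ is a non-negative supermartingale. Hence
\begin{equation}\label{eq:max}
\Pr\Big(\max_{t\leq j\leq t+W}Y_j>K\Big)\leq\frac{2/\delta+W}{K}\qquad\text{for }t\geq T.
\end{equation}
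In particular, with probability $1-o(1)$, we have $Y\leq n^{0.7}$ in all rounds from $T$ to $4T$.

\smallskip\noindent\textit{One spark is enough.}
Let $Z=ns$, and suppose that $Y\leq n^{0.7}$ and $s<4\ylo$. Each holder of a spark still holds one in the next round with probability at least $1-y=1-o(\rho)$. At least $0.9n$ other agents each adopt one with probability at least $\rho Z/n$. So for $0<\lambda\leq1$,
\[
\E e^{-\lambda Z'}\leq\exp\big(-\lambda Z+(e^\lambda-1)yZ-0.9(1-e^{-\lambda})\rho Z\big)\leq e^{-\lambda(1+\rho/4)Z}.
\]
Let $F$ be the event that a spark is present in some round between $T$ and $3T$. On $F$, count rounds $j=0,1,\ldots$ from the first such round, and stop when $s\geq4\ylo$ or $Y>n^{0.7}$. The stopped sequence $\exp(-(1+\rho/4)^{-j}Z_j)$ is a supermartingale whose initial value is at most $1/e$. If it has not stopped by $j=T$, its value is $1-o(1)$. Therefore $s$ reaches $4\ylo$ by round $4T$ with probability at least $(1-1/e)\Pr(F)-o(1)$.

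\smallskip\noindent\textit{A spark appears.}
If $z$ is a spark, then $F$ always holds. If $z=a$, then $\E Y_T\leq1/n$, and when $Y_T=0$, either $F$ holds or there is consensus. In both cases we are done. For the remaining case, we use the following estimate, proved in Appendix~\ref{app}.

\begin{claim}\label{claim:echo}
There is a constant $c_1>0$ such that, if $z$ is an echo, then in the local process $\Pr(np_b(t)<c_1/\delta)\leq1/5$ for every echo $b$ and every round $t\geq2T$.
\end{claim}

Call a round \textit{good} if $y\leq1/2$ and every echo has at least $c_1/\delta$ holders. Each of the rounds $2T,\ldots,3T-1$ is good with probability at least $1/2$. So with probability at least $1/3$, at least $T/4$ of them are good. In a good round,
\[
n\chi\geq\frac{\mu c_1}{\delta}=\Omega(1/T)\quad\text{if }k=3,\qquad\qquad n\chi\geq\frac{\mu c_1^2}{\delta^2n}=\Omega(1/T)\quad\text{if }k\geq4.
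\]
Each non-source agent then adopts $a+1$ with probability at least $\chi/2$. Hence a spark is present in the next round with probability at least $c_2/T$, for some constant $c_2>0$. Summing over the first round after $2T$ that contains a spark, we get
\[
\Pr(F)\geq\frac{c_2}T\sum_{t=2T}^{3T-1}\Pr(t\text{ is good and }F\text{ fails})\geq\frac{c_2}4\Big(\frac13-\Pr(F)\Big).
\]
So $\Pr(F)=\Omega(1)$, which proves Lemma~\ref{lem:escape}.
\end{proof}

\subsection{Entering the Correct Consensus}

\begin{lemma}\label{lem:absorb}
If $p\in\entr_z$, then with probability at least $1/3$ the consensus on $z$ is reached within $O(T)$ rounds.
\end{lemma}
\begin{proof}
Let $a=z$. By Corollary~\ref{cor:travel}(c), we may start with $0.9\,\yhi\leq y\leq\yhi$ and $s\leq y/4$. We analyse the local process. All sub- and supermartingales below are also stopped at the first atypical round, which occurs within $n$ rounds with probability $e^{-\Omega(\log^2n)}$.

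Let $t_1=O(T)$ be the first round with $y<\ylo$. By Lemma~\ref{lem:drift}, before $t_1$ we have
\begin{equation}\label{eq:slide}
s'\leq y'/4\qquad\text{and}\qquad y-2\nu y^{r+1}\leq y'\leq y-\nu y^{r+1}/2.
\end{equation}
We first get rid of ignitions, then of sparks, and finally of echoes.

\smallskip\noindent\textit{Ignitions, for $k=3$.}
By~\eqref{eq:y} and Jensen's inequality, $\E y_{t+1}\leq\E y_t-\nu(\E y_t)^2$, so $\E y_t\leq1/(1+\nu t)$. The expected number of ignitions in $n$ rounds is therefore at most $n\mu\cdot2\nu^{-1}\log n=1/2$. At a cost of $1/2$ in probability, we may replace the process by the one with $\mu=0$. Lemma~\ref{lem:drift} and~\eqref{eq:slide} hold for that process too.

\smallskip\noindent\textit{Ignitions, for $k\geq4$.}
By~\eqref{eq:slide}, we have $\yhi/2\leq y\leq\yhi$ during the first $\yhi^{-8}$ rounds. We show that, with probability $1-o(1)$, one of the two echoes is absent in some round of this period.

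Let $d=p_{a-1}-p_{a-2}$. By~\eqref{eq:b},
\[
d^+=-(1-\delta)(1-\nu y^8)(1+2p_{a-1}p_{a-2})\,d.
\]
If $|d|\leq y/2$, then $2p_{a-1}p_{a-2}\geq3y^2/8$, and so $(1+y^2/3)|d|\leq|d^+|\leq2|d|$. The variable $nd'$ is a sum of $n-1$ independent variables with mean $d^+$ and second moment $y^+$. It follows that $\E(d'^2)\geq d^2+\yhi/(4n)$.

Let $d_0=n^{-1/2}\yhi^{-3}$, and stop when $|d|\geq d_0$ or when the period ends. At that time $|d|\leq3d_0$, unless the last round was atypical or we stopped at time $0$. By optional stopping, the expected duration is $O(nd_0^2/\yhi)=O(\yhi^{-7})$. So with probability $1-o(1)$, we reach $|d|\geq d_0$ within $\yhi^{-7.5}$ rounds.

From then on, while $|d|\leq y/2$, each typical round gives
\[
|d'|\geq(1+y^2/3)|d|-n^{-1/2}\log n\geq(1+y^2/4)|d|.
\]
Within $\yhi^{-3}$ more rounds, $m=\min(p_{a-1},p_{a-2})$ is therefore at most $y/4$.

When $m=p_b\leq y/4$, equation~\eqref{eq:b} gives $p^+_{b^*}\leq m(1-3y^2/8)$. By~\eqref{eq:slide}, typical rounds thus preserve the inequality $m\leq y/4$. Moreover $\E m'\leq(1-3\yhi^2/32)m$. After another $\yhi^{-3}$ rounds, $m=0$ with probability $1-o(1)$.

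If only the echo $b$ is present, then only $b^*$ can be present in the next round. So $m$ remains $0$, and no ignition ever occurs again.

\smallskip\noindent\textit{Sparks.}
In both cases, we have reached a round $t_0$ with $y\geq\yhi/2$ after which there are no ignitions. Between $t_0$ and $t_1$,
\[
\E s'\leq s(1-y+s+\rho)\leq s\,e^{-y/2}.
\]
So $s_t\exp(\frac12\sum_{t_0\leq j<t}y_j)$, stopped at $t_1$, is a supermartingale. By~\eqref{eq:slide}, $\log(y/y')\leq3\nu y$, and hence
\[
\sum_{t_0\leq j<t_1}y_j\geq\frac1{3\nu}\log\frac{\yhi}{2\ylo}\geq5\log n.
\]
By Markov's inequality, $\Pr(s_{t_1}\geq1/n)\leq n^{-3/2}+o(1)$. Once sparks are absent, they remain absent.

\smallskip\noindent\textit{Echoes.}
The process now stays in $\core_a$, by Lemma~\ref{lem:drift}(a). After $T$ more rounds, the expected number of agents holding an echo is at most $n(1-\delta)^T\leq1/n$.

Altogether, with probability at least $1/2-o(1)$, the local process reaches consensus in $O(T)$ rounds without leaving the region $1-p_a\leq5\yhi$. The coupling transfers this to the true process.
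\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start from any configuration. By Lemmas~\ref{lem:centre} and~\ref{lem:stage}(a), the process reaches some stage $\stage_a$ within $O(\log n)$ rounds with probability $\Omega(1)$. By Corollary~\ref{cor:travel}(a,b) and Lemma~\ref{lem:escape}, from any point of $\stage_a$ it reaches the correct consensus or $\entr_{a+1}\subseteq\stage_{a+1}$ within $O(T)$ rounds, with probability $\Omega(1)$. After at most $k$ such steps, it has converged or is in $\entr_z$, where Lemma~\ref{lem:absorb} applies.

So $\tau=O(T)$ with probability $\Omega(1)$, uniformly over initial configurations. Proposition~\ref{prop:restart} gives $T_n(\prot)=O(T)$. This is $O(\sqrt n\log n)$ for $k=3$, and $O(n^{1/3}\log^{2/3}n)$ for $k\geq4$.
\end{proof}

\section{Discussion and Future Works}

For memory-less agents with constant sample size, the almost-linear bound of~\cite{DV} is specific to two opinions. A third opinion lets the population detect that dissent persists, and a fourth lets it detect that one dissenter fails to alternate. Beyond that, the bottleneck is the time needed for two dissenters to appear in one view, and no constant number of opinions removes it.

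Our bounds leave gaps of $\log^{3/2}n$ for $k=3$ and $\log^{2/3}n$ for $k\geq4$. The sample size in Theorem~\ref{thm:upper} is a very large constant, and we do not know the smallest $\ell$ for which the exponents can be attained. The protocol uses $n$ through the probabilities $\delta$, $\rho$ and $\mu$, and it would be interesting to know what can be done without this knowledge.

Finally, the parity mechanism relies on simultaneous updates, while the duration mechanism does not seem to. This suggests that under sequential activation the optimal exponent is $1/2$ for every constant $k\geq3$. We have not proved this.

\appendix

\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Claim~\ref{claim:available}]
Let $x=1-p_a$ and $x_*=4^{-1/\xi}$. By Hoeffding's inequality,
\[
\Pr(\|\hat p-p\|_1>\epsilon)\leq2k\exp(-2\epsilon^2\ell_0/k^2).
\]
For large $\ell_0$ this is at most $\epsilon x_*^{200}$, which settles the case $x\geq x_*$.

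If $x<x_*$, then $\loc_a$ is available. It is selected unless more than $2\xi\ell_0$ of the $\ell_0$ samples differ from $a$. For large $\ell_0$, this has probability at most $2^{\ell_0}x^{2\xi\ell_0}\leq2^{-\ell_0}x^{\xi\ell_0}\leq\epsilon x^{200}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:centre}]
Let $U=\{p:|\zeta(p)|\leq1/80\}$, which is convex. We may assume that the process starts in $U$. Write $\|\cdot\|$ for the Euclidean norm. Let $\Pi$ be the orthogonal projection on the plane spanned by $(\cos(2\pi j/k))_j$ and $(\sin(2\pi j/k))_j$. This plane lies in the hyperplane of vectors with sum zero, and $A(p)=\frac1k\mathbf 1+10\,\Pi p$.

We first compare $\Phi$ with $A$. Since $A$ is affine, $\Phi(p)-A(p)$ is the expectation of $B(w)=g_n(w)-A(\hat p)$, where the entries of $w$ are independent with law $p$. The norm of $B$ is bounded by an absolute constant, and $B(w)=0$ unless $|\zeta(\hat p)|>1/40$. For $p\in U$, this event has probability $e^{-\Omega(\ell_0)}$ by Hoeffding's inequality, even if one entry of $w$ is set to a fixed opinion. The derivative of $\Phi-A$ in a direction $v$ is
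\[
\sum_{i=0}^\ell\sum_jv_j\,\E\big(B(w)\text{ with }w_i\text{ set to }j\big).
\]
For large $\ell_0$, its norm is at most $\|v\|/2$. So $\Phi-A$ is $\frac12$-Lipschitz on $U$.

Now run two independent copies $p_t$ and $\tilde p_t$ from the same configuration, and let $\Delta_t=p_t-\tilde p_t$. While both copies are in $U$,
\[
\|\Delta'-10\,\Pi\Delta\|\leq\|\Delta\|/2+N,\qquad\text{where }N=\|p'-\Phi(p)\|+\|\tilde p'-\Phi(\tilde p)\|.
\]
Since agents are independent, $\E N^2\leq C_2/n$ for an absolute constant $C_2$.

Say that $\Delta$ is \textit{aligned} if $\|\Pi\Delta\|\geq\|\Delta\|/2$. If $\Delta$ is aligned and $N\leq\|\Delta\|/2$, then $\|\Pi\Delta'\|\geq4\|\Delta\|$ and $\|\Delta'-\Pi\Delta'\|\leq\|\Delta\|$. So $\Delta'$ is aligned and at least four times as long.

Suppose that $\Delta_1$ is aligned and that $\|\Delta_1\|\geq K/\sqrt n$. By Markov's inequality, this growth fails at some step, while both copies are in $U$, with probability at most $\sum_{j\geq0}4C_2/(K^216^j)$. We fix the constant $K$ so that the sum is at most $1/2$. Since $\|\Delta\|\leq2$, the growth cannot last for $\log n$ rounds. So with probability at least $1/2$, one of the copies has left $U$ by then.

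It remains to show that the assumption on $\Delta_1$ holds with probability $\Omega(1)$. In the first round, every non-source agent adopts every opinion with probability at least $1/(3k)$. Thus $n\Delta_1$ is a sum of $n-1$ independent, centred, bounded vectors, whose covariance matrices are uniformly positive definite on the zero-sum hyperplane. Take any sequence of starting configurations with $n\to\infty$. By the central limit theorem, $\sqrt n\,\Delta_1$ converges along a subsequence to a non-degenerate Gaussian on that hyperplane. Such a law gives positive mass to the open set $\{v:\|\Pi v\|>\|v\|/2,\ \|v\|>K\}$. The required probability is therefore bounded below, uniformly in the starting configuration.

So with probability $\Omega(1)$, one of the two copies leaves $U$ within $O(\log n)$ rounds. They have the same law, so each does so with at least half of this probability.
\end{proof}

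\begin{proof}[Proof of Claim~\ref{claim:echo}]
Let $W=\lfloor1/(20\delta)\rfloor$ and $j_0=\lfloor W/1000\rfloor$. We follow the echo $b$ backwards in time. Set $b_0=b$ and $b_{j+1}=b_j^*$, and let $Z_j$ be the number of holders of $b_j$ in round $t-j$. Since $z$ is an echo, we have $b_j=z$ for all even $j$ or for all odd $j$.

Given round $t-j-1$, the variable $Z_j-\mathbf 1_{b_j=z}$ is binomial. Suppose that $Y\leq30/\delta$ in that round. Then $\nu y^r\leq0.03\,\delta$ and $y^2+1/n=o(\delta)$. By~\eqref{eq:b}, the mean of the binomial is at least $(1-2\delta)Z_{j+1}$.

Let $\lambda_j=1/(j+j_0)$. For $j<W$, we have $\lambda_{j+1}\geq0.9\lambda_j\geq\lambda_j/2+2\delta$, and therefore
\[
(1-e^{-\lambda_j})(1-2\delta)\geq\lambda_j(1-\lambda_j/2-2\delta)\geq\lambda_j(1-\lambda_{j+1})=\lambda_{j+1}.
\]
Let $B_j$ be the event that $Y\leq30/\delta$ in rounds $t-W,\ldots,t-j-1$, and let $M_j=\E(e^{-\lambda_jZ_j}\mathbf 1_{B_j})$. The last inequality gives $M_j\leq\exp(-\lambda_j\mathbf 1_{b_j=z})\,M_{j+1}$. Since $M_W\leq1$,
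\[
M_0\leq\exp\Big(-\frac12\sum_{j=1}^{W-1}\lambda_j\Big)\leq\sqrt{\frac{j_0+1}{W+j_0}}\leq\frac1{30}.
\]
Hence $\Pr(Z_0\leq j_0,\ B_0)\leq e/30<1/10$. By~\eqref{eq:max}, the event $B_0$ fails with probability less than $1/10$. Since $j_0=\Omega(1/\delta)$, the claim follows.
\end{proof}

\end{document}
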